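# DISCOVERY ALGORITHMS AND QUERY LOWER BOUNDS FOR MARGINAL INDEPENDENCIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polynomial algorithm is given which finds a basis for all the marginal independencies of an unknown distribution, using exact independence tests and counterexamples to its conjectures. For $n$ variables and a smallest basis of $m$ statements it makes $O(m^2n^3\log n)$ queries. The exponent of $m$ is optimal: for fixed $\alpha>1$, $\varepsilon>0$ and $m=\lfloor n^\alpha\rfloor$, every algorithm with conjectures of polynomial size needs $m^2n^{1-\varepsilon}$ queries. The same lower bound holds for Horn formulas, where it matches the algorithm of Angluin, Frazier and Pitt up to a factor $O(n^\varepsilon)$. A second algorithm, whose running time may be exponential, uses tests alone. It makes at most $n+1$ times as many tests as are needed to verify the answer.

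## 1. INTRODUCTION

Three axioms generate all the consequences of a set of marginal independence statements [GPP]. Paz [P] showed that membership in the closure of $m$ statements on $n$ variables can be decided in $O(mn)$ basic operations. A short list can therefore stand for exponentially many independencies.

That result takes the list as given. For an unknown distribution one can at best test statements, and there are about $3^n$ of them. Earlier work on discovery treats pairwise statements [TIL], or searches a table in exponential worst-case time [HSL]. Polynomial algorithms using tests and counterexamples are known for Horn formulas [AFP] and for multivalued dependency formulas [HO].

This leads to the question whether the list can be *found* at a cost governed by its length, with no graphical or faithfulness assumption. For exact tests we obtain the following answers.

- With counterexamples, a basis can be found in time polynomial in $n$ and $m$ (Theorem 7).
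- If conjectures have polynomial size and $m=\lfloor n^\alpha\rfloor$ with $\alpha>1$, then $m^2n^{1-\varepsilon}$ queries are necessary (Theorem 16), although the answer has only $O(mn)$ bits.
- With tests alone, discovery takes at most $n+1$ times as many tests as verification. For deterministic algorithms this factor is optimal up to a constant, and time polynomial in $n$ and the verification cost is attainable if and only if P = NP (Theorems 9, 18 and 19).

Theorem 16 also applies to Horn formulas with $m$ clauses. The algorithm of [AFP] learns these with $O(m^2n)$ queries, while the best earlier lower bound known to us for $m>n$ is $\Omega(mn)$ [AFKS]. In the stated range the theorem closes this gap up to a factor $O(n^\varepsilon)$.

Several ideas are borrowed. The description of independence by connected sets is due to Matúš [M]. Our first algorithm adapts the ordered list of [AFP] and [ABT]. The second adapts attribute exploration [GO], and the comparison with verification follows [GK]. Uninformative counterexamples were used for lower bounds in [A2], and blocks of variables in [BGHM]. The main new ingredient is a code, enforced by Horn clauses, which makes informative queries rare.

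## 2. THE PROBLEM

Let $V$ be a set of $n\ge2$ variables. A *statement* is a pair $(x,y)$ of disjoint subsets of $V$, read as "$x$ is independent of $y$." It is *trivial* if one side is empty. We write $xy$ for $x\cup y$. The closure $\mathbf{cl}(\Sigma)$ is the smallest set which contains $\Sigma$ and the trivial statements and is closed under these axioms:

1. $(x,y)\to(y,x)$ (Symmetry)
2. $(x,yz)\to(x,y)$ (Decomposition)
3. $(x,y)\ \&\ (xy,z)\to(x,yz)$ (Mixing)

A *model* is a set $M=\mathbf{cl}(M)$. The independencies of any distribution form a model, and every model arises in this way [GPP]. A *basis* of $M$ is a set $\Sigma$ with $\mathbf{cl}(\Sigma)=M$. The least size of a basis is denoted by $m$.

The problem is to find a basis of an unknown model $M$. Two kinds of query are considered.

- A *test* asks whether a given statement is in $M$.
- A *conjecture* submits a set $\Gamma$ to a teacher. The teacher accepts if $\mathbf{cl}(\Gamma)=M$. Otherwise it returns a statement of its choice lying in exactly one of these two sets.

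**Some Notations and Definitions**

— Members of $M$ are called *true*, and all other statements *false*.

— The *span* of $T=(x,y)$ is $E(T)=xy$. The *reduction* of $T$ to a set $D$ is $(x\cap D,\,y\cap D)$. Reductions of $T$ follow from $T$.

— $(x,y)$ *splits* $D$ if $D\subseteq xy$ and $D$ meets both $x$ and $y$. A set of statements splits $D$ if one of its members does. Notice that

$$\text{a statement which splits the union of two intersecting sets splits one of them.}\tag{1}$$

— A nonempty set is *connected* if no true statement splits it. By (1), the maximal connected subsets of a set $S$, its *components*, partition $S$. The component containing $a$ is $K_a(S)$. It can only grow when $S$ grows.

— A false statement is *critical* if all its proper reductions are true. Its span is then a *critical set*. The number of critical sets is denoted by $g$.

— For a family $G$ of sets, $M(G)$ is the set of statements which split no member of $G$.

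## 3. THE ALGORITHMS

The first algorithm uses tests and conjectures. For each $a\in V$ it keeps an ordered list $L_a$ of sets, initially empty.

**Learn:**

1. Conjecture $\Gamma=\{(K_a(P),\,P-K_a(P)) : a\in V,\ P\in L_a\}$. If it is accepted, return $\Gamma$.
2. Let $T$ be the counterexample. Find a set $D$ which is split by $T$ but not by $\Gamma$, and choose any $a\in D$.
3. Find the first $P$ in $L_a$ with $D\not\subseteq K_a(P\cup D)$, and replace it by $P\cup D$. If there is none, append $D$ to $L_a$. Go to Step 1.

The second algorithm uses tests alone. It keeps a set $\Gamma$ of true statements and a family $G$ of critical sets, both initially empty. A set $P$ is *open* if $\Gamma$ does not split $P$ and some nontrivial statement of $M(G)$ has span $P$.

**Explore:**

1. If no set is open, return $\Gamma$.
2. Choose an open set $P$ which is maximal under inclusion. Test a nontrivial $T\in M(G)$ with span $P$.
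3. If $T$ is true, add it to $\Gamma$. Otherwise find a critical set split by $T$ and add it to $G$. Go to Step 1.

Neither algorithm is told $m$ or $g$. The first three lemmas show how the steps are carried out.

**Lemma 1:** Every $M(G)$ is a model. Moreover, $T\in\mathbf{cl}(\Sigma)$ iff every set split by $T$ is split by $\Sigma$. If $T\notin\mathbf{cl}(\Sigma)$, a set split by $T$ but not by $\Sigma$ can be found in polynomial time.

**Proof:** If the conclusion of an axiom splits $D$, then so does one of its premises. For Mixing, $(xy,z)$ splits $D$ when $D$ meets $z$, and $(x,y)$ splits $D$ otherwise. The other two axioms are immediate. This proves the first assertion and the "only if" part.

For the rest we use the recursion of [P]. Let $T$ be nontrivial. If $\Sigma$ does not split $E(T)$, output $E(T)$. Otherwise reduce a splitting member of $\Sigma$ to $E(T)$. Write the result as $(AP,BQ)$, where $T=(AQ,BP)$, and recur on the reductions $(A,P)$ and $(Q,B)$ of $T$. Their spans partition $E(T)$ into two nonempty sets, so there are fewer than $2n$ calls. Any set which is output is split by $T$.

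If no set is output, then by induction both reductions are in $\mathbf{cl}(\Sigma)$. Mixing them with $(AP,BQ)$ gives $(A,BPQ)$ and $(Q,ABP)$. The latter gives $(BP,Q)$, and mixing this with $(BPQ,A)$ gives $T$, up to symmetry. □

**Lemma 2:**

(a) $(x,y)$ is true iff it splits no connected set, that is, iff $x$ is a union of components of $xy$. Every basis splits every nonempty disconnected set.

(b) The span of a critical statement is connected, and it is the only connected set which that statement splits.

(c) Every false statement splits a critical set. One such set can be found with at most $n$ tests.

**Proof:** Part (a) is Lemma 1, applied to $M$ and to a basis.

By (a), a critical statement splits some connected set. That set cannot be a proper subset of the span, since the reduction to it would be true. This gives (b).

For (c), go once through the elements of the statement, deleting each one whose deletion leaves the statement false. By Decomposition the result is critical. □

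**Lemma 3:** The components of a set can be found with $O(n\log n)$ tests.

**Proof:** Insert the elements one at a time. When $w$ is added to $S$, each old component either remains a component or is absorbed into the component of $w$. If $x$ is a union of old components, then $(x,(S\cup\{w\})-x)$ is true iff none of them is absorbed. One test thus shows whether any absorbed component remains to be found, and a binary search finds it. There are fewer than $n$ absorptions altogether. □

By Lemma 2(a), the conjectures of Learn consist of true statements. A counterexample is therefore true and outside $\mathbf{cl}(\Gamma)$. So Lemma 1 supplies the set $D$ in Step 2, and $D$ is disconnected.

**Lemma 4:** In Learn, each list has at most $m$ members, and each replacement strictly enlarges a member.

**Proof:** Every member of $L_a$ contains $a$ and is disconnected. Suppose $D\subseteq P\in L_a$. Since $a\in D$ and $(K_a(P),P-K_a(P))$ does not split $D$, we have $D\subseteq K_a(P)$. Hence $P$ is not the set replaced, which proves the second assertion.

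Write $L_a=(P_1,P_2,\dots)$. We claim that at all times

$$P_j\subseteq K_a(P_i\cup P_j)\qquad\text{for } i<j.\tag{2}$$

Enlarging $P_i$ preserves (2). When $D$ is appended at position $j$, or added to $P_j$, every earlier $P_i$ satisfies $D\subseteq K_a(P_i\cup D)$. Since $K_a$ is monotone, (2) is preserved in this case too.

Each $P_j$ is split by some member of a smallest basis. A member splitting both $P_i$ and $P_j$ would, by (2), split the connected set $K_a(P_i\cup P_j)$. So these members are distinct. □

**Lemma 5:** Explore adds at most $(n-1)m$ statements to $\Gamma$.

**Proof:** Fix a smallest basis. Whenever a statement is added, charge its span to a member of the basis which splits that span.

Let $P$ and $P'$ be intersecting sets charged to the same member $\sigma$, with $P$ the earlier. When $P$ was chosen, $\Gamma$ split neither set, so by (1) it did not split $P\cup P'$. The reduction of $\sigma$ to $P\cup P'$ is nontrivial and true. It lies in $M(G)$, because critical sets are connected. Hence $P\cup P'$ was open, and maximality gives $P'\subseteq P$. Also $P'\ne P$, since $\Gamma$ splits $P$ from then on.

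The sets charged to $\sigma$ are thus distinct, have at least two elements, and are pairwise nested or disjoint. They are the inner nodes of a forest with at most $n$ leaves in which each inner node has at least two children. There are at most $n-1$ such nodes. □

**Theorem 6:** Both algorithms halt and return a basis of $M$.

**Proof:** By Lemma 4, each round of Learn increases the total size of the listed sets, and this total is at most $mn^2$. So some conjecture is accepted.

In Explore, a set added to $G$ is split by a statement of $M(G)$ and is therefore new. Together with Lemma 5 this proves termination. Suppose that at the end a true $T$ is outside $\mathbf{cl}(\Gamma)$. By Lemma 1 some set $D$ is split by $T$ but not by $\Gamma$. The reduction of $T$ to $D$ shows that $D$ is open, a contradiction. □

## 4. THE COMPLEXITY OF THE ALGORITHMS

We have seen that Learn receives at most $mn^2$ counterexamples. For each of them it finds the components of at most $m+1$ sets, namely $D$ and the sets $P\cup D$. Lemmas 1, 3 and 4 now give the following.

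**Theorem 7:** Learn runs in time polynomial in $n$ and $m$. It makes $O(m^2n^3\log n)$ tests and at most $mn^2+1$ conjectures, each of at most $mn$ statements.

To assess Explore, say that a set of tests *verifies* $M$ if no other model gives the same answers to them. A deterministic algorithm which uses tests alone, and is correct for all models, must ask a verifying set.

**Lemma 8:** The least number of tests which verify $M$ is exactly $m+g$.

**Proof:** Take a smallest basis, together with one critical statement for each critical set. Let $M'$ be a model giving the same answers. Then $M'\supseteq M$, so every set connected in $M'$ is connected in $M$. Each chosen critical statement splits a set connected in $M'$, and by Lemma 2(b) this set is its span. So all critical sets of $M$ are connected in $M'$. By Lemma 2(c), $M'=M$.

Conversely, consider any verifying set. The closure of its true members gives the same answers as $M$, so there are at least $m$ true members. Let $G$ be the family of all critical sets, and let $D\in G$. By Lemma 2(b), the model $M(G-\{D\})$ strictly contains $M$. Hence some false test splits $D$ and no other critical set. This gives $g$ distinct false tests. □

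Explore spends one test on each member of $\Gamma$, and at most $n+1$ tests on each member of $G$. Hence:

**Theorem 9:** On every model, Explore makes at most $(n-1)m+(n+1)g$ tests. This is at most $n+1$ times the number needed to verify that model.

## 5. THE LOWER BOUND WITH CONJECTURES

We treat independence models and Horn formulas together. A *definite Horn formula* $\varphi$ is a set of clauses $X\to w$, where $X\subseteq V$ and $w\in V-X$. A set $Y$ satisfies such a clause unless $X\subseteq Y$ and $w\notin Y$. The least superset of $X$ satisfying $\varphi$ is written $\varphi^*(X)$.

In learning $\varphi$, a test asks whether a set satisfies $\varphi$. A conjecture is any formula in conjunctive normal form (CNF), and a counterexample is a set on which the two formulas differ. In both problems the final answer counts as a conjecture.

Let $M_\varphi$ be the closure of the statements $(\{w\},V-X-\{w\})$, one for each clause $X\to w$ of $\varphi$.

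**Lemma 10:** A set $D$ with $|D|\ge2$ is connected in $M_\varphi$ iff $V-D$ satisfies $\varphi$. A statement $(x,y)$ is true iff $\varphi^*(V-xy)$ contains $x$ or contains $y$.

**Proof:** The statement of a clause splits $D$ iff $V-D$ violates the clause. This gives the first assertion. The largest subset of $xy$ whose complement satisfies $\varphi$ is $V-\varphi^*(V-xy)$. So $(x,y)$ splits a connected set iff this subset meets both sides. □

We also need a fact about adaptive search. Let finitely many independent random objects be given, each with finite range. A *probe* names some objects which are not yet exposed, and an event determined by them. Its *weight* is the unconditional probability of that event. If the event holds, the probe *succeeds* and the values of the named objects are *exposed*. Otherwise only the failure is reported.

**Lemma 11:** Suppose a deterministic procedure makes a bounded number of probes, choosing each from the earlier reports. The probability that it obtains $t$ successes with probes of total weight at most $W$ is at most $W^t/t!$.

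**Proof:** We use induction on $t$, the case $t=0$ being trivial. Let $w_1,w_2,\dots$ be the weights of the probes made as long as all fail, and put $s_i=w_1+\dots+w_i$.

Suppose the first success occurs at probe $i$ and exposes the values $\omega$. What follows is a fixed procedure on the other objects, which we let stop at any history that cannot arise. Drop the requirement that the first $i-1$ probes fail. By independence and induction, this case contributes at most $\Pr(\omega)(W-s_i)^{t-1}/(t-1)!$. Summing over $\omega$ and $i$ gives

$$\sum_{s_i\le W}w_i\frac{(W-s_i)^{t-1}}{(t-1)!}\le\int_0^W\frac{(W-s)^{t-1}}{(t-1)!}\,ds=\frac{W^t}{t!}.\qquad\square$$

**The Hard Formulas**

Fix $\alpha>1$, $c\ge1$ and $\varepsilon>0$. In this section $m=\lfloor n^\alpha\rfloor$ is a bound on the size of the target, and conjectures have at most $n^c$ statements or clauses.

Choose $\delta>0$ with $3\delta<\min(1,\varepsilon,\alpha-1)$. Then choose positive integers $v$ and $\ell$ with

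$$\ell\ge\alpha(v+1)/\delta,\qquad d:=\binom{v+2}{2}\ge(c+1)\ell .$$

This is possible because $d$ is quadratic in $v$. All these numbers are constants, and $n$ is assumed large.

Put $h=\lceil\ln^2 n\rceil$, and let $q$ be the largest prime with $q^\ell\le m/(2h)$. Put

$$k=q^\ell,\qquad u=q^{v+1},\qquad b=\lfloor (n-1)/u\rfloor .$$

By Bertrand's postulate $k=\Theta(m/h)$. In particular $k\ge n$ and $n^{1/\ell}\le u\le n^\delta$.

The set $V$ consists of an element $z$, of *blocks* $U_1,\dots,U_b$, and of leftover elements which occur in no clause. Each block is a copy of $\mathbb F_q^v\times\mathbb F_q$ and carries the following *local* clauses.

1. Two elements $(p,s)$ and $(p,s')$ with $s\ne s'$ imply every other element of the block.
2. For distinct collinear points $p_1,\dots,p_4$, the elements $(p_1,s_1),(p_2,s_2),(p_3,s_3)$ imply $(p_4,s_4)$. Here $s_4$ is obtained by interpolating a polynomial of degree at most 2 along the line.

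There are at most $2bu^4\le m/2$ local clauses.

A subset of a block which satisfies these clauses is either the *full* block or the graph of a partial function on $\mathbb F_q^v$. Call such a graph a *word* if the function is total, and *small* otherwise. The $q^d$ polynomials of degree at most 2 give distinct words, called *quadratics*. The intersection of two distinct words is small.

A *piece* is a tuple $((p_1,s_1),\dots,(p_\ell,s_\ell))$ such that evaluation at $p_1,\dots,p_\ell$ maps the quadratics onto $\mathbb F_q^\ell$. A piece *lies in* a set if all its entries do. Every piece lies in exactly $q^d/k$ quadratics.

**Lemma 12:** A block has at most $q^{3^v}$ words. A uniformly random piece lies in a given word with probability $1/k$. It lies in a given small set with probability at most $\gamma/k^2$, where $\gamma=2\cdot3^\ell$.

**Proof:** A word is determined by its values on $\{0,1,2\}^v$, by interpolation in one coordinate at a time. The second assertion holds because the values $s_i$ are uniform and independent of the points.

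For the third, take a point outside the domain of the small set. Every line through it contains at most two points of the domain. So the domain has at most $2(q^v-1)/(q-1)\le3q^{v-1}$ points.

Given fewer than $\ell\le d$ points, some nonzero polynomial of degree at most 2 vanishes on all of them. By the Schwartz–Zippel bound it vanishes on at most a fraction $2/q$ of the space. Evaluation at any other point is linearly independent of the evaluations at the given points. So at least a fraction $(1-2/q)^\ell\ge1/2$ of all $\ell$-tuples of points occur in pieces. The required probability is therefore at most $2(3/q)^\ell/k=\gamma/k^2$. □

For $1\le i\le kh$ and $1\le j\le b$, choose a piece $\beta_{ij}$ in $U_j$, uniformly and independently. The *body* $B_i$ is the set of all entries of $\beta_{i1},\dots,\beta_{ib}$. The formula $\varphi$ consists of the local clauses and the clauses $B_i\to z$. It has at most $m$ clauses.

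Call the choice *good* if both of the following hold in every block $U_j$:

- every word contains $\beta_{ij}$ for at least one $i$;
- every word and every small set contains $\beta_{ij}$ for at most $u$ values of $i$.

**Lemma 13:** The choice is good with probability $1-o(1)$.

**Proof:** A given word contains no chosen piece with probability $(1-1/k)^{kh}\le e^{-h}$. A given word or small set contains $u$ or more with probability at most $\binom{kh}{u}k^{-u}\le(eh/u)^u$. A block has $2^u$ subsets. So the probability of failure is at most

$$b\,\big(q^{3^v}e^{-h}+(2eh/u)^u\big)=o(1).\qquad\square$$

**The Teacher**

Words will provide a large supply of counterexamples which are valid for every good choice, and so reveal nothing. A short conjecture can exclude them all only by excluding the intersection of two of them. That intersection is small, and rarely contains a piece.

The teacher looks at the pieces only through probes. It uses the following procedure to decide whether a set $Y$ satisfying the local clauses contains a body. A block is called full, a word, or small according to its intersection with $Y$.

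**Hit($Y$):**

1. If no block is small and at most one is a word, return Yes.
2. Otherwise let $J$ consist of the index of one small block, or of the indices of two word blocks. For each $i$ in turn do the following.

   a. If an exposed piece of $B_i$ does not lie in $Y$, pass to the next $i$.

   b. If the pieces of $B_i$ in all non-full blocks are exposed, return Yes.

   c. If no $\beta_{ij}$ with $j\in J$ is exposed, probe the event that all these pieces lie in $Y$. Otherwise take the first unexposed piece of $B_i$ in a non-full block, and probe the event that it lies in $Y$.

   d. On failure pass to the next $i$. On success go back to (b).
3. Return No.

**Lemma 14:** For a good choice, Hit is correct. A call in which $r$ probes succeed has total weight at most $(3u+r)/k$.

**Proof:** Step 1 is correct because every word contains a piece. Step 2 abandons a body only when one of its pieces is outside $Y$, and returns Yes only when all its pieces are inside.

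By Lemma 12, a probe of the first kind in (c) has weight at most $\gamma/k^2$, and every probe has weight at most $1/k$. The first probe for a given $i$ is of the second kind only if some $\beta_{ij}$ with $j\in J$ lies in $Y$. For a good choice this happens for at most $2u$ values of $i$. So the first probes together weigh at most $kh\gamma/k^2+2u/k\le3u/k$. Every other probe immediately follows a success. □

Put $t=\lfloor bk/4\rfloor$.

**Lemma 15:** In either learning problem there is a deterministic teacher which sees the pieces only through Hit and, until the $t$-th success, behaves as follows. It rejects every conjecture. It makes at most $Q+t$ calls during the first $Q$ queries. If the choice is good, all its answers are correct.

**Proof:** To compute $\varphi^*(X)$, close $X$ under the local clauses, and add $z$ if the result contains a body. So one call answers a test in either problem, by Lemma 10.

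Now consider a conjecture. Each success exposes at most two pieces, so fewer than $bk/2$ pieces are exposed. Some block $U_j$ therefore has fewer than $k/2$ exposed pieces. The number of quadratics $f$ in this block which contain no exposed piece is at least

$$q^d/2\ge k^{c+1}/2>n^c .$$

For each such $f$ put $D_f=\{z\}\cup(U_j-f)$ and $Y_f=V-D_f$. For a good choice $Y_f$ contains a body. So $Y_f$ violates $\varphi$, and $(\{z\},D_f-\{z\})$ is true in $M_\varphi$.

In the Horn problem, if some $Y_f$ satisfies the conjecture, return it. Otherwise two distinct sets $Y_f$ and $Y_{f'}$ violate the same clause of the conjecture. They agree on the variables of that clause, so $Y=Y_f\cap Y_{f'}$ violates it too.

In the independence problem, if the conjecture does not split some $D_f$, return $(\{z\},D_f-\{z\})$. This is a counterexample by Lemma 1. Otherwise one member $\sigma$ of the conjecture splits two distinct sets $D_f$ and $D_{f'}$. It then splits their union $V-Y$, where again $Y=Y_f\cap Y_{f'}$.

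In both remaining cases $Y$ satisfies the local clauses and its $j$-th block is small. Call Hit($Y$).

- If the answer is No, then $Y$ satisfies $\varphi$. Return $Y$ in the Horn problem. In the independence problem return $\sigma$, which is false by Lemma 10.
- If the answer is Yes, then some piece lying in $f$ is now exposed. So a probe succeeded during this call. Start the treatment of the conjecture again.

Every call other than the last one for a query contains a success. This gives the bound on the number of calls. □

**Theorem 16:** Fix $\alpha>1$, $c\ge1$ and $\varepsilon>0$, and let $m=\lfloor n^\alpha\rfloor$. Consider any algorithm, possibly randomized and of unlimited running time, whose conjectures have at most $n^c$ statements. For large $n$ there are a model with a basis of at most $m$ statements and a correct teacher against which the algorithm needs more than $m^2n^{1-\varepsilon}$ queries, with probability $1-o(1)$.

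The same holds for learning definite Horn formulas of at most $m$ clauses, with CNF conjectures of at most $n^c$ clauses.

**Proof:** Put $Q=\lfloor m^2n^{1-\varepsilon}\rfloor$ and fix the random bits of the algorithm. Run it against the teacher of Lemma 15, stopping after $Q$ queries or at the $t$-th success. Together they form a procedure as in Lemma 11.

For a good choice, Lemmas 14 and 15 bound the total weight by

$$W=\frac{3u(Q+t)+t}{k}.$$

Since $kt=\Theta\big(nm^2/(uh^2)\big)$, we have

$$W/t=O(u^2h^2n^{-\varepsilon})+O(u/k)=o(1).$$

By Lemma 11, the probability that the choice is good and the $t$-th success is reached is at most $W^t/t!\le(eW/t)^t=o(1)$. With Lemma 13, it follows that with probability $1-o(1)$ the first $Q$ queries are answered correctly and no conjecture is accepted.

For choices which are not good, and after the run has been stopped, let the teacher answer in any correct way. The estimates do not depend on the random bits. Averaging over them gives a fixed $\varphi$ with the required property. □

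In particular, no algorithm with conjectures of polynomial size can make only $m^{2-\eta}n^{O(1)}$ queries, for any $\eta>0$. To see this, take $\alpha$ large.

## 6. THE LOWER BOUNDS WITH TESTS ALONE

Both constructions use a family $G$ whose members all contain a fixed element $a$. The statements $(\{w\},V-\{a,w\})$, for $w\ne a$, then belong to $M(G)$. Call them the *root statements*.

**Lemma 17:** $M(G)$ has at most $|G|$ critical sets. Let $\Sigma\subseteq M(G)$ include the root statements. Suppose that every set which properly contains $\{a\}$ and is not split by $\Sigma$ is a union of members of $G$. Then $\Sigma$ is a basis of $M(G)$.

**Proof:** Members of $G$ are connected, and every false statement splits one of them. By Lemma 2(b), every critical set is in $G$.

A set of at least two elements which is not split by $\Sigma$ must contain $a$, because of the root statements. It is then a union of members of $G$, and is connected by (1). Now apply Lemma 1. □

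**Theorem 18:** For $n\ge3$, every deterministic algorithm which finds a basis by tests alone makes at least $(n-2)(m+g)/12$ tests on some model.

**Proof:** Divide $V-\{a\}$ as evenly as possible into sets $X$ and $Y$. For each $w\in X$ choose any $R(w)\subseteq Y$. Let $G$ consist of the sets $\{a,y\}$ for $y\in Y$ and the sets $\{a,w\}\cup R(w)$ for $w\in X$.

Put $X_y=\{w:y\in R(w)\}$. Let $\Sigma$ consist of the root statements and the statements $(X_y,V-X_y-\{y\})$. These are in $M(G)$, since a member of $G$ which meets $X_y$ contains $y$. A set containing $a$ is unsplit by $\Sigma$ iff it contains $R(w)$ whenever it contains $w\in X$. By Lemma 17, $\Sigma$ is a basis and $m+g\le3n$.

The least connected set containing $a$ and $w$ is $\{a,w\}\cup R(w)$. So the $2^{|X||Y|}$ choices give different models. One of them requires at least $|X||Y|\ge n(n-2)/4$ tests. □

For Horn formulas, the counterpart of the next question is the translation problem of [K]. We recall a recent announcement that this problem is coNP-complete. We have not confirmed it, and we claim no priority for the reduction below. The use of complementary pairs of literals follows [KSS].

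**Theorem 19:** A deterministic algorithm which finds a basis by tests alone, in time polynomial in $n+m+g$, exists iff P = NP.

**Proof:** The existence of an open set of a given size is an NP question about $\Gamma$ and $G$, with the statement $T$ as witness. If P = NP, a largest open set and its statement can be found in polynomial time. Explore then has the required running time.

Conversely, let $\psi$ be a CNF formula with variables $\xi_1,\dots,\xi_r$ and clauses $C_j$. Let $V$ consist of $a$, $z$, the $2r$ literals, and a chain $w_{j,1},\dots,w_{j,r+1}$ for each clause. Impose the following requirements on a set $D$.

- If $z\in D$, then $D$ meets $\{w_{j,1}\}$ for every $j$.
- If $w_{j,i}\in D$ and $i\le r$, then $D$ meets both $\{\xi_i,w_{j,i+1}\}$ and $\{\neg\xi_i,w_{j,i+1}\}$.
- If $w_{j,r+1}\in D$, then $D$ meets $C_j$.

Let $\Sigma$ consist of the root statements and of $(\{w\},V-X-\{w\})$ for each requirement "if $w\in D$, then $D$ meets $X$." A set properly containing $\{a\}$ is unsplit by $\Sigma$ iff it obeys all the requirements.

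Let $G$ consist of the following sets:

- $\{a,\lambda\}$, for each literal $\lambda$;
- $\{a,w_{j,s},\dots,w_{j,i},\xi_i,\neg\xi_i\}$, for each $j$ and $s\le i\le r$;
- $\{a,w_{j,s},\dots,w_{j,r+1},\lambda\}$, for each $j$, $s\le r+1$ and $\lambda\in C_j$;
- $Z_i=\{a,z,\xi_i,\neg\xi_i\}\cup\{w_{j,s}:\text{all } j,\ s\le i\}$, for $i\le r$.

Each of these obeys the requirements, so $\Sigma\subseteq M(G)$. We claim that $\Sigma$ is a basis iff $\psi$ is unsatisfiable.

Suppose $\psi$ is unsatisfiable, and let $D\supsetneq\{a\}$ obey the requirements. Following a chain for as long as it stays in $D$ shows that every chain element of $D$ lies in a member of $G$ contained in $D$. The same holds for literals. If $z\in D$, then $D$ contains a complementary pair. Otherwise every chain would be complete, and the literals in $D$ would satisfy $\psi$. Let $i$ be the first index of such a pair. No chain can stop before position $i$, so $Z_i\subseteq D$. By Lemma 17, $\Sigma$ is a basis.

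Suppose instead that $\psi$ has a satisfying assignment. Let $D$ consist of $a$, $z$, all the chains and the true literals. Then $\Sigma$ does not split $D$, but $(\{z\},D-\{z\})\in M(G)$. So $\Sigma$ is not a basis.

Tests for $M(G)$ can be answered in polynomial time. Run the assumed algorithm on $M(G)$, for the time allowed by $m\le|\Sigma|$ and $g\le|G|$. Then $\psi$ is unsatisfiable iff the algorithm halts in that time with an output contained in $\mathbf{cl}(\Sigma)$. By Lemma 1 this can be checked in polynomial time. □

## 7. REMARKS

1. Counterexamples are needed in Theorem 7. Let $\varphi$ consist of the clauses $\{a_i,b_i\}\to z$ for $1\le i\le r$. In $M_\varphi$, every set made of $z$ and one element from each pair is critical. So $m\le r$, while by Lemma 8 verification takes at least $2^r$ tests.

2. By the standard conversion of [A1], the teacher can be replaced by random statements drawn from any fixed distribution, each tested and compared with $\mathbf{cl}(\Gamma)$. In time polynomial in $n$, $m$, $1/\eta$ and $\log(1/\theta)$, Learn then produces a set of true statements. With probability at least $1-\theta$, its closure errs on at most a fraction $\eta$ of that distribution.

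3. Paz [P, Remark 4] considers shortening a given set $\Sigma$. His membership algorithm can play the teacher for $\mathbf{cl}(\Sigma)$. So Learn finds, in polynomial time, an equivalent set within a factor $n$ of the smallest possible size.

4. The limit on the size of conjectures is needed in Theorem 16. Without it, $O(mn)$ queries suffice for known $m$, by a familiar halving argument (compare [CF]). Keep the at most $3^{mn}$ candidate models which agree with the answers so far. If some statement holds in between one third and two thirds of them, test it. Otherwise the statements holding in more than two thirds form a model, since each axiom has at most two premises. Conjecture that model. Each test and each rejected conjecture removes at least a third of the candidates.

5. For independence models, a gap in the power of $n$ remains between Theorems 7 and 16. All tests have been assumed exact, and the sample size needed to perform them is not addressed.
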